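# One Large Weight Beats the Gaussian Lower Bound for Learning a Narrow Reversed Wedge from Uniform or Binary Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A simple perceptron cannot reproduce a teacher with a reversed-wedge transfer function. Its best possible generalization error is usually found by treating both local fields as Gaussian and minimizing over the teacher–student overlap. We show that, for a narrow wedge and independent uniform or binary input components, this value is not a lower bound, even when all the teacher's weights are small. As the dimension $N\to\infty$, the true optimum is attained by a student with one macroscopic weight, and we obtain it in closed form. Among symmetric input laws with finite moments, the Gaussian bound holds for every odd teacher exactly when the law is a scale mixture of Gaussians. For a Gaussian random teacher vector and $\alpha N$ examples, we determine the optimal learning curve of the perceptron for almost every $\alpha$. Below a critical width it approaches the optimum as $\alpha^{-2}$ for uniform inputs and as $\alpha^{-1}$ for binary inputs, with explicit constants. A one-pass rule that is not told the width loses only factors of 4 and 2 in these constants.

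## I. INTRODUCTION

When a student network cannot represent its teacher, a learning algorithm has to be judged against the smallest error that the student's architecture permits. In the statistical mechanics of learning, this benchmark is computed from the central limit theorem. The local fields of teacher and student are taken to be jointly Gaussian, so the generalization error is a function $E(R)$ of their overlap $R$, and one minimizes over $R$.

A standard test case is a simple perceptron trained by a reversed-wedge teacher of width $a$ [1,2]. Inoue and Nishimori [3] studied on-line AdaTron learning of this rule, with input components drawn from a uniform distribution. They reported that an optimized learning rate reaches $\min_R E(R)$ when $a>a_{c2}\simeq0.8$. For a narrower wedge the minimum lies at an interior overlap $R_*$, and they left open the problem of reaching $E(R_*)$. A replica-symmetric analysis of off-line learning [4] predicted an $\alpha^{-2/3}$ approach to that value, where $\alpha$ is the number of examples per input node.

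In this paper we show that one can go below $E(R_*)$, and we determine by how much. The mechanism is easiest to see for inputs $x_i=\pm1$. Let $v$ be the teacher's field, and consider the perceptron with output $\operatorname{sign}(-v+ax_1)$. It agrees with the teacher whenever $|v|>a$, and inside the wedge it is right half of the time. At $a=0.8$ its error is $0.288$, whereas $\min_R E(R)=0.416$. A student with $|R|<1$ in effect adds noise to the teacher's field, and a large weight lets it choose a better noise than the Gaussian one.

We prove that this construction is optimal and solve the corresponding problem for uniform inputs. We also characterize the input laws for which the Gaussian benchmark is always valid, and find the optimal learning curve. These results concern the benchmark of Ref. [3], not its order-parameter equations. They require independent input components: for rotation-invariant inputs the overlap does determine the error.

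The closest earlier work is as follows. Montanari and Saeed [5] proved Gaussian universality of empirical risk minimization under a delocalization condition. They also gave an example, with binary inputs, a specially designed loss and no teacher, in which a coordinate vector defeats universality. Here the failure occurs for the ordinary classification error and a delocalized teacher, and we compute the resulting optimum. Non-Gaussian statistics, in particular negative excess kurtosis, are also known to produce localized receptive fields [6]. Barbier et al. [7] proved that optimal estimation of the teacher, and optimal prediction by an unrestricted student, do not depend on the input law. We use their theorem to show that the optimal learning curve of a *perceptron* does depend on it, even in its exponent.

Section II defines the model. In Sec. III we reduce the best possible error to a scalar variational problem, which is solved for the reversed wedge in Sec. IV. Section V gives the optimal learning curve and Sec. VI the on-line rule. Section VII concludes.

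## II. THE MODEL SYSTEM

The input $\mathbf x\in\mathbb R^N$ has independent components with a common law $\mu$. Throughout, $\mu$ is symmetric, has variance one and has finite moments of all orders. *Binary* means $x_i=\pm1$, and *uniform* means uniform on $[-\sqrt3,\sqrt3]$. We write $\langle\cdots\rangle$ for averages and $z,z'$ for independent standard Gaussian variables. Their density is $\phi$, and $H(t)=\int_t^\infty\phi$.

The teacher's output is $T(v)$, where $v=\mathbf B\cdot\mathbf x$. An *odd teacher* is a function $T:\mathbb R\to\{\pm1\}$ that has finitely many jumps and is odd away from them. The main example is the reversed wedge
$$T_a(v)=\operatorname{sign}[v(a-v)(a+v)],\qquad a>0,$$
for which we put $\Delta=e^{-a^2/2}$ and $a_{c1}=\sqrt{2\log2}$.

A vector $\mathbf B$ is *$\tau$-flat* if $\|\mathbf B\|_\infty\le\tau$ and $\big||\mathbf B|-1\big|\le\tau$. A sequence of vectors is *delocalized* if it is $\tau_N$-flat with $\tau_N\to0$. We always assume that the teacher vector is delocalized, as a randomly oriented one is.

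The student's output is $\operatorname{sign}(\mathbf J\cdot\mathbf x)$, where $\mathbf J$ is arbitrary and $\operatorname{sign}0=1$. Its generalization error is
$$\epsilon_g(\mathbf J)=\tfrac12[1-c(\mathbf J)],\qquad c(\mathbf J)=\langle T(v)\operatorname{sign}(\mathbf J\cdot\mathbf x)\rangle .$$

In Ref. [3] the input and teacher vectors are normalized. This leaves the student's output unchanged and multiplies $v$ by a factor tending to one in probability. It therefore changes $\epsilon_g$ by $o(1)$, uniformly in $\mathbf J$, and Secs. III and IV hold in either convention. Sections V and VI use the present one.

Define
$$\psi(b)=-\langle T(z)\operatorname{sign}(z+b)\rangle=-2\int_{|b|}^\infty T\phi,\qquad \psi_\sigma(b)=\langle\psi(b+\sigma z)\rangle. \tag{1}$$
The function $\psi$ is even, Lipschitz and integrable, and it vanishes at infinity. Put $\sigma(R)=\sqrt{1-R^2}/|R|$. For Gaussian fields with overlap $R\ne0$ and an added bias $b$, the correlation of the two outputs is
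$$\Gamma(R,b)\equiv\big\langle T(z)\operatorname{sign}(Rz+\sqrt{1-R^2}\,z'+b)\big\rangle=-\operatorname{sign}(R)\,\psi_{\sigma(R)}(b/R). \tag{2}$$
Also $\Gamma(0,b)=0$. The conventional error function is $E(R)=[1-\Gamma(R,0)]/2$, so the Gaussian benchmark is
$$E_{\min}\equiv\min_RE(R)=\tfrac12\Big[1-\sup_{s\ge0}|\psi_s(0)|\Big]. \tag{3}$$

We shall replace it by $F_\mu(0)$, where
$$F_\mu(\sigma)=\tfrac12[1-C_\mu(\sigma)],\qquad C_\mu(\sigma)=\sup_Z|\langle\psi_\sigma(Z)\rangle| . \tag{4}$$
Here $Z$ ranges over all finite sums $t_1x_1+\dots+t_kx_k$, including $Z=0$.

The function $C_\mu$ is continuous because $\psi$ is Lipschitz. It tends to $C_\mu(\infty)\equiv0$ because $\psi$ is integrable. It is non-increasing, because additional Gaussian noise can be approximated by additional terms of $Z$. In particular $F_\mu(0)\le E_{\min}$.

## III. THE BEST POSSIBLE ERROR

In this section $T$ is any odd teacher.

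### A. Students with a few large weights

The large weights of a student act as a random bias.

**Lemma 1.** *For every $\eta>0$ there is $\tau\in(0,1)$ with the following property. Let $\mathbf t$ be any vector supported on a set $S$ of coordinates, and let $\mathbf w$ be a $\tau$-flat unit vector supported off $S$. Let $\mathbf B$ be $\tau$-flat with $|\mathbf B_S|\le\tau$, and put $R=\mathbf w\cdot\mathbf B/|\mathbf B|$. Then*
$$|c(\mathbf w+\mathbf t)-\langle\Gamma(R,\mathbf t\cdot\mathbf x)\rangle|\le\eta .$$

*Proof.* Otherwise there is a sequence of counterexamples with $\tau\to0$ and $R\to R_\infty$. Let $v'$ be $v$ with the coordinates in $S$ deleted. By Lindeberg's theorem, $(\mathbf w\cdot\mathbf x,v')$ converges in law to a Gaussian pair with standard marginals and correlation $R_\infty$. Since $v-v'\to0$ in probability, $T(v)=T(v')$ with probability tending to one.

The average $\langle T(v')\operatorname{sign}(\mathbf w\cdot\mathbf x+b)\rangle$ is a signed sum of a fixed number of probabilities of rectangles. The limiting marginals are continuous, so these probabilities converge uniformly over all rectangles, even if $|R_\infty|=1$. The same holds for the Gaussian pair with correlation $R$. The average thus equals $\Gamma(R,b)+o(1)$, uniformly in $b$.

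Finally, $\mathbf t\cdot\mathbf x$ is independent of $(\mathbf w\cdot\mathbf x,v')$. Averaging over $b=\mathbf t\cdot\mathbf x$ gives a contradiction. ∎

Taking $\mathbf t=0$ shows that $E(R)$ is correct for delocalized students.

The lemma also gives our construction. Let $\mathbf w$ be a delocalized unit vector whose overlap $R$ with the teacher is positive and bounded away from zero. Given $\rho>0$ and $Z=\sum_{i\le k}t_ix_i$, form $\mathbf J$ by overwriting the first $k$ components of $\mathbf w$ with $\rho t_1,\dots,\rho t_k$. Then
$$c(\pm\mathbf J)=\mp\langle\psi_{\sigma(R)}(\rho Z/R)\rangle+o(1). \tag{5}$$
If $R\to\rho$, a suitable choice of $Z$ and of the sign brings the error arbitrarily close to $F_\mu(\sigma(\rho))$.

### B. Arbitrary students

A general student may have weights on many scales. We handle them with the critical-index decomposition of threshold functions [8].

**Lemma 2.** *For every $\eta>0$ there are $\tau'>0$ and a map $\mathbf J\mapsto\mathbf w(\mathbf J)$ into unit vectors, not depending on $\mathbf B$, such that*
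$$|c(\mathbf J)|\le C_\mu(\sigma(R))+\eta,\qquad R=\mathbf w(\mathbf J)\cdot\mathbf B/|\mathbf B|,$$
*for every $\mathbf J$ and every $\tau'$-flat $\mathbf B$.*

*Proof.* Order the coordinates so that $|J_1|\ge|J_2|\ge\cdots$, and put $s_k^2=\sum_{i\ge k}J_i^2$. Take $\tau$ from Lemma 1. We choose a large integer $L$ below, and then take $\tau'$ sufficiently small.

Suppose first that some $k\le2L$ has $s_k>0$ and $|J_k|\le\tau s_k$. Take the first such $k$, and let
$$S=\{1,\dots,k-1\},\qquad \mathbf w=(0,\dots,0,J_k,J_{k+1},\dots)/s_k.$$
Since $|\mathbf B_S|\le\sqrt{2L}\,\tau'\le\tau$, Lemma 1 and Eq. (2) give the claim.

Otherwise $|J_k|\ge\tau s_k$ for all $k\le2L$. We show that $|c(\mathbf J)|\le\eta$, so that any $\mathbf w$ will do. Let $h=\sum_{i\le2L}J_ix_i$. If $s_{2L+1}=0$, the student's output is $\operatorname{sign}h$. If not, then $s_L>0$, and $s_{k+1}^2\le(1-\tau^2)s_k^2$ for $k\le 2L$. Chebyshev's inequality gives
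$$\operatorname{Prob}(|\mathbf J\cdot\mathbf x-h|\ge\tau s_L)\le(1-\tau^2)^L/\tau^2 .$$

Now condition on all the $|x_i|$, and let $M$ count the indices $i\le L$ with $|x_i|\ge1$. Each of these contributes to $h$ a term of size at least $\tau s_L$ with an independent random sign. The Littlewood–Offord–Erdős inequality [9] bounds the probability that such a sum falls in an open interval of length $2\tau s_L$ by $2^{-M}\binom M{\lfloor M/2\rfloor}\le(M+1)^{-1/2}$. Hence
$$\operatorname{Prob}(|h|<\tau s_L)\le\langle(M+1)^{-1/2}\rangle .$$
The variable $M$ is binomial, with $L$ trials and a fixed positive success probability. We can therefore choose $L$ so that the two displayed bounds sum to at most $\eta/4$.

The student's output then equals $\operatorname{sign}h$ except with probability $\eta/4$. Let $v'$ be $v$ with the first $2L$ coordinates deleted, so that $v'$ is independent of $h$. As $\tau'\to0$, both $\langle T(v')\rangle$ and $\operatorname{Prob}(T(v)\ne T(v'))$ tend to zero. Thus $|c(\mathbf J)|\le\eta/2+o(1)$. ∎

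Lemma 2 and the monotonicity of $C_\mu$ bound the error of every student from below. Equation (5) with $\mathbf w=\mathbf B/|\mathbf B|$ gives the matching construction. We have proved the following.

**Theorem 1.** *For every odd teacher and every delocalized sequence $\mathbf B$,*
$$\lim_{N\to\infty}\ \inf_{\mathbf J}\epsilon_g(\mathbf J)=F_\mu(0).$$

### C. Validity of the Gaussian bound

A *scale mixture of Gaussians* is the law of $sz$, where $s\ge0$ is random and independent of $z$.

**Theorem 2.** *The equality $F_\mu(0)=E_{\min}$ holds for every odd teacher if and only if $\mu$ is a scale mixture of Gaussians.*

*Proof.* If $\mu$ is such a mixture, so is the law of every $Z$ in Eq. (4). Then $|\langle\psi(Z)\rangle|\le\sup_s|\psi_s(0)|$, which gives the equality.

For the converse, suppose first that
$$|\langle\chi(x_1)\rangle|\le\sup_{s\ge0}|\langle\chi(sz)\rangle| \tag{6}$$
for every even continuous $\chi$ vanishing at infinity. The functions $s\mapsto\langle\chi(sz)\rangle$ form a subspace of $C_0[0,\infty)$, on which $\langle\chi(x_1)\rangle$ is a well-defined functional of norm at most one. The Hahn–Banach and Riesz theorems give
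$$\mu=\int\operatorname{Law}(sz)\,d\nu(s)$$
for a signed measure $\nu$ of total variation at most one. Since $\mu$ has mass one, $\nu$ is a probability measure.

Consequently, if $\mu$ is not a scale mixture, some $\chi$ violates (6). The violation survives rescaling and small uniform perturbations. We may thus assume that $\chi$ is smooth and compactly supported, with $|\chi'|\le2\phi$.

Divide $(0,\infty)$ into $n$ intervals of equal Gaussian mass. On each interval let $T$ equal $+1$ and then $-1$, switching at a point that makes $2\int T\phi=\int\chi'$ over the interval. Extend $T$ as an odd function. By Eq. (1), $\psi$ and $\chi$ agree at the endpoints of the intervals and differ by at most $2/n$ elsewhere. For large $n$, $\psi$ also violates (6), and so $F_\mu(0)<E_{\min}$. ∎

## IV. THE REVERSED WEDGE

For $T=T_a$ and $b>0$, Eq. (1) becomes
$$\psi(b)=\begin{cases}4H(a)-2H(b),&b\le a,\\ 2H(b),&b\ge a,\end{cases}\qquad \psi'(b)=2\phi(b)\operatorname{sign}(a-b). \tag{7}$$
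Thus $\psi$ rises from $4H(a)-1$ to a peak of height $2H(a)$ at $b=a$, and then falls to zero.

### A. Binary and uniform inputs

**Theorem 3.** *Let $T=T_a$.*

*(i) For binary inputs,*
$$F_\mu(0)=\min\{2H(a),\ \tfrac12-H(a)\},$$
*and no symmetric input law gives a smaller value.*

*(ii) For uniform inputs and $a<a_{c1}$,*
$$F_\mu(0)=\min\{2H(a),\ \tfrac12-H(t_*)\},\qquad t_*=\sqrt{-2\log(2\Delta-1)} .$$
*For $a\ge a_{c1}$ the value is $2H(a)$. No symmetric unimodal input law gives a smaller value.*

*The first entry of each minimum is attained asymptotically by $\mathbf J=\mathbf B$. The second is attained by $-\mathbf B+a\,\mathbf e_1$ in case (i) and by $-\mathbf B+(t_*/\sqrt3)\,\mathbf e_1$ in case (ii), where $\mathbf e_1$ is a coordinate vector.*

*Proof.* (i) Every law satisfies $C_\mu(\sigma)\le\max_t|\psi_\sigma(t)|$. Since $\psi_\sigma$ is even, binary inputs attain this bound with $Z=tx_1$:
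$$C_{\rm bin}(\sigma)=\max_{t\ge0}|\psi_\sigma(t)|. \tag{8}$$
By Eq. (7), its value at $\sigma=0$ is $\max\{1-4H(a),2H(a)\}$.

(ii) A sum of independent symmetric unimodal variables is symmetric and unimodal (Wintner's theorem). Every such law is a mixture of uniform laws on intervals $[-t,t]$ (Khinchin's theorem); see Ref. [10] for both. Among unimodal laws, therefore, nothing improves on a single uniform variable:
$$C_{\rm unif}(\sigma)=\max_{t\ge0}|A(t,\sigma)|,\qquad A(t,\sigma)=\frac1t\int_0^t\psi_\sigma(b)\,db, \tag{9}$$
with $A(0,\sigma)=\psi_\sigma(0)$.

The function $A(t,0)$ starts at $4H(a)-1$, increases on $[0,a]$ and tends to zero at infinity. For $t\ge a$, integration by parts gives
$$A(t,0)=2H(t)+\frac{2D(t)}t,\qquad \partial_tA(t,0)=-\frac{2D(t)}{t^2},$$
where $D(t)=2\phi(a)-\phi(0)-\phi(t)$. The function $D$ is increasing and $D(a)<0$.

If $a<a_{c1}$, then $D$ vanishes exactly at $t_*>a$. Hence $A$ rises to its maximum $2H(t_*)$ and then decreases to zero. If $a\ge a_{c1}$, then $A$ increases to zero throughout. This proves the formulas, and the stated students follow from Lemma 1. ∎

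In both cases the second entry increases with $a$, while $2H(a)$ decreases. The student with a large weight is thus the better one exactly below a critical width. Equating the two entries gives
$$a_{\rm unif}\simeq0.830,\qquad a_{\rm bin}=H^{-1}(1/6)\simeq0.967 .$$
These replace $a_{c2}$ as the location of the first-order transition. Some values of the best possible error are as follows.

| $a$ | Gaussian, $E_{\min}$ | Uniform | Binary |
|---|---|---|---|
| 0.5 | 0.286 | 0.268 | 0.191 |
| 0.8 | 0.416 | 0.396 | 0.288 |
| 0.9 | 0.368 | 0.368 | 0.316 |

### B. Onset of the advantage

The parameter $\sigma$ in Eq. (4) measures the student's uncertainty about the teacher. We next ask how small it must be for a large weight to help.

Put $G(y)=\psi_{\sqrt y}(0)$. The heat equation $\partial\psi_\sigma/\partial(\sigma^2)=\psi_\sigma''/2$ and Eq. (7) give
$$G'(y)=\frac{\langle z\psi'(\sqrt y\,z)\rangle}{2\sqrt y}=\frac{1-2\exp[-a^2(1+1/y)/2]}{\pi\sqrt y\,(1+y)}. \tag{10}$$
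For $a<a_{c1}$, $G$ has its maximum at $y=\sigma_*^2=a^2/(2\log2-a^2)$, and $G''(\sigma_*^2)<0$. This is the point $R_*=-\sqrt{1-a^2/(2\log2)}$ of Ref. [3], with $E(R_*)=[1-G(\sigma_*^2)]/2$. By the definition of $a_{c2}$, we have $E_{\min}=E(R_*)$ for $a\le a_{c2}$.

**Theorem 4.** *Let $T=T_a$ with $a<a_{c1}$.*

*(i) If $\sigma\ge\sigma_*$, then $F_\mu(\sigma)=[1-G(\sigma^2)]/2$ for every $\mu$.*

*(ii) If $\sigma<\sigma_*$ and $\langle x_1^4\rangle<3$, then $F_\mu(\sigma)<E(R_*)$.*

*In particular, every input law with negative excess kurtosis violates the Gaussian bound for all $0<a\le a_{c2}$.*

*Proof.* (i) For $t>0$, $\psi_\sigma'(t)$ is a positive multiple of
$$\int_0^\infty\psi'(b)\,e^{-b^2/2\sigma^2}\sinh(tb/\sigma^2)\,db .$$
By convexity, $\sinh(tb/\sigma^2)$ lies below $(b/a)\sinh(ta/\sigma^2)$ for $b<a$ and above it for $b>a$. In view of the sign of $\psi'$, the integral is at most a positive multiple of $\int_0^\infty b\,\psi'(b)e^{-b^2/2\sigma^2}db$. By Eq. (10) this has the sign of $G'(\sigma^2)\le0$. Thus $\psi_\sigma$ decreases to zero on $[0,\infty)$, and $Z=0$ is optimal in Eq. (4).

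(ii) Let $s^2=\sigma_*^2-t^2$, with $t$ so small that $s>\sigma$. Each derivative of $\psi_s$ is bounded uniformly for small $t$. The variables $x_1$ and $z$ have the same variance and vanishing odd moments. Taylor's theorem therefore gives
$$\langle\psi_s(tx_1)\rangle-\langle\psi_s(tz)\rangle=\frac{\langle x_1^4\rangle-3}{24}\,t^4\,\psi_s^{(4)}(0)+O(t^6).$$
Here $\langle\psi_s(tz)\rangle=G(\sigma_*^2)$, and $\psi_s^{(4)}(0)=4G''(s^2)$ tends to a negative limit as $t\to0$. For small $t>0$ we obtain $C_\mu(\sigma)\ge C_\mu(s)>G(\sigma_*^2)$. ∎

Ordinary off-line learning finds the advantage by itself. By the Vapnik–Chervonenkis inequality [11], with probability tending to one, the training errors of all perceptrons on $\alpha N$ examples are within $O(\alpha^{-1/2})$ of their generalization errors. Suppose $F_\mu(0)<E_{\min}$ and $\alpha$ is a sufficiently large constant. Then the minimal training error is smaller than for Gaussian inputs by a positive constant. By Lemma 1, every minimizer has $\|\mathbf J\|_\infty/|\mathbf J|$ bounded away from zero.

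### C. Behavior near the optimum

**Lemma 3.** *As $\sigma\to0$,*
$$F_{\rm unif}(\sigma)-F_{\rm unif}(0)\sim\frac{\phi(t_*)}{2t_*}\,\sigma^2\quad(a<a_{\rm unif}),$$
$$F_{\rm bin}(\sigma)-F_{\rm bin}(0)\sim\frac\Delta\pi\,\sigma\quad(a<a_{\rm bin}).$$

*Proof.* Since $\psi_\sigma\to\psi$ uniformly, the maximizers in Eqs. (9) and (8) tend to the unique maximizers at $\sigma=0$. These are $t_*$ and $a$ respectively.

In the uniform case the heat equation gives $\partial A/\partial(\sigma^2)=\psi_\sigma'(t)/2t$. This tends to $-\phi(t_*)/t_*$ as $(t,\sigma)\to(t_*,0)$, because $\psi'$ is bounded and is continuous near $t_*$. Hence
$$A(t,\sigma)=A(t,0)-[\phi(t_*)/t_*+o(1)]\sigma^2.$$
Evaluating at $t_*$ and at the maximizer gives matching bounds on $C_{\rm unif}(\sigma)$.

In the binary case $\psi(a+s)=2H(a)-2\phi(a)|s|+O(s^2)$. Also $\langle|s+\sigma z|\rangle\ge\max\{|s|,\sigma\sqrt{2/\pi}\}$, with equality at $s=0$. As $(s,\sigma)\to0$ we therefore have
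$$\psi_\sigma(a+s)=2H(a)-[2\phi(a)+o(1)]\langle|s+\sigma z|\rangle .$$
The maximum over $s$ is $2H(a)-[2\Delta/\pi+o(1)]\sigma$. ∎

## V. OPTIMAL LEARNING CURVE

Now let the $B_i$ be independent centered Gaussian variables of variance $1/N$. The student receives $p$ independent examples $(\mathbf x,T(v))$, with $p/N\to\alpha$. An *algorithm* is any map, possibly randomized, from the examples to a vector $\mathbf J$. It may know $T$ and $\mu$ and use unlimited time and memory.

For $0\le q<1$ and $y=\pm1$, define $P_y(m)=\operatorname{Prob}(T(m+\sqrt{1-q}\,z')=y)$, and put
$$\Psi(q)=\sum_y\big\langle(P_y\log P_y)(\sqrt q\,z)\big\rangle,\qquad I(q)=\sum_y\Big\langle\frac{(P_y')^2}{P_y}(\sqrt q\,z)\Big\rangle .$$

We use the following special case of Theorem 2 of Ref. [7]. That theorem allows independent standardized input components with bounded third moments, and discrete output functions that are continuous almost everywhere.

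**Overlap theorem [7].** *For almost every $\alpha>0$, the function*
$$\tfrac12[q+\log(1-q)]+\alpha\Psi(q) \tag{11}$$
*has a unique maximizer $q_\alpha\in[0,1)$. For such $\alpha$, a sample $\mathbf B'$ from the posterior distribution of the teacher satisfies $|\mathbf B\cdot\mathbf B'|\to q_\alpha$ in probability.*

We consider only such $\alpha$, and write $\sigma_\alpha=\sigma(\sqrt{q_\alpha})$.

### A. Finite $\alpha$

**Theorem 5.** *For every odd teacher, the optimal error of a simple perceptron is*
$$\epsilon_{\rm opt}(\alpha)=F_\mu(\sigma_\alpha).$$
*That is, for every $\eta>0$, each algorithm has $\epsilon_g\ge F_\mu(\sigma_\alpha)-\eta$ with probability tending to one, and some algorithm has $\epsilon_g\le F_\mu(\sigma_\alpha)+\eta$ with probability tending to one.*

*Proof.* Write $q=q_\alpha$. Let $\mathbf w$ be any unit vector computed from the examples and from independent randomness. Conditionally on these, $\mathbf B$ and $\mathbf B'$ are independent posterior samples. We denote this conditional average by $\langle\cdots\rangle_*$.

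Fix $r>\sqrt q$. Let $\chi,\chi'$ be the indicators of $\mathbf w\cdot\mathbf B\ge r$ and $\mathbf w\cdot\mathbf B'\ge r$, and let $P=\langle\chi\rangle_*$. Then
$$r^2P^2\le|\langle\mathbf B\chi\rangle_*|^2=\langle\mathbf B\cdot\mathbf B'\chi\chi'\rangle_*\le qP^2+\big\langle\big||\mathbf B\cdot\mathbf B'|-q\big|\big\rangle_* .$$
The last term tends to zero in mean, by the overlap theorem and the boundedness of $\langle|\mathbf B|^4\rangle$. Hence $P\to0$ in probability. The same holds for $-\mathbf w$, so
$$|\mathbf w\cdot\mathbf B|\le\sqrt q+o(1)\quad\text{in probability}. \tag{12}$$
Apply this to the vector $\mathbf w(\mathbf J)$ of Lemma 2, which is computed from $\mathbf J$ alone. Since $C_\mu$ is continuous and non-increasing, the lower bound follows.

If $q=0$, the same argument gives $c(\mathbf J)\to0$, so any student attains the value $1/2$. Suppose $q>0$. Set aside $\lceil\sqrt N\rceil$ examples, which does not change $\alpha$. Draw $k$ independent posterior samples $\mathbf B^1,\dots,\mathbf B^k$ given the others. Each has the prior as its marginal law and is therefore delocalized. All scalar products between distinct members of $\mathbf B,\mathbf B^1,\dots,\mathbf B^k$ tend to $q$ in absolute value.

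For one of the $2^k$ choices of signs, the vector $\mathbf W=k^{-1}\sum_l\pm\mathbf B^l$ thus satisfies
$$\mathbf W\cdot\mathbf B\to q,\qquad |\mathbf W|^2\le q+1/k+o(1).$$
Then $\mathbf W/|\mathbf W|$ is delocalized, and its overlap is at least $q/\sqrt{q+1/k}-o(1)$. By Eq. (12), applied to each choice of signs, the overlap is also at most $\sqrt q+o(1)$.

Choose $Z$ nearly optimal for $C_\mu(\sigma_\alpha)$, and then take $k$ large. Apply the construction (5), with $\rho=\sqrt q$ and both overall signs, to all $2^k$ vectors. With probability tending to one, one of these students has error at most $F_\mu(\sigma_\alpha)+\eta/2$. Their number is fixed, so selecting the best on the reserved examples costs only $o(1)$. ∎

For the wedge with $a<a_{c1}$, Theorem 4 now describes the shape of the learning curve. While $q_\alpha\le R_*^2$, it equals $E(-\sqrt{q_\alpha})$ for every input law. Once $q_\alpha>R_*^2$, it lies strictly below $E(R_*)$ for every law with negative excess kurtosis.

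### B. Large $\alpha$

Define
$$\kappa=\frac{1+2\Delta}{\sqrt{2\pi}}\int_{-\infty}^\infty\frac{\phi(t)^2}{H(t)H(-t)}\,dt\simeq0.72\,(1+2\Delta).$$

**Lemma 4.** *Let $T=T_a$ with $a<a_{c1}$. Then $I$ is continuous and positive on $[0,1)$, $\Psi'=I/2$, and $I(q)\sim\kappa/\sqrt{1-q}$ as $q\to1$.*

*Proof.* Put $s=\sqrt{1-q}$, and let $\chi_y$ be the indicator of $T(m+sz')=y$. We have $sP_y'=\langle z'\chi_y\rangle$, so the Cauchy–Schwarz inequality gives
$$s^2(P_y')^2/P_y\le\langle z'^2\chi_y\rangle. \tag{13}$$
Continuity follows by dominated convergence. For $q>0$, $I$ is positive because $P_y$ is not constant, and $I(0)=(2/\pi)(2\Delta-1)^2>0$. Evaluated along a Brownian motion with time $q$, $P_y$ is a martingale. Itô's formula for $P_y\log P_y$ gives $\Psi'=I/2$.

For the asymptotics, consider
$$Q(m)=s^2\sum_y\frac{(P_y')^2}{P_y}=\frac{s^2(P_+')^2}{P_+P_-}.$$
By Eq. (13), $Q\le1$. If $m$ is at distance $ds$ from the nearest jump, with $d\ge1$, the label $-T(m)$ requires $|z'|\ge d$. It then has probability below $1/2$, and Eq. (13) gives $Q\le2\langle z'^2\,\mathbf 1_{|z'|\ge d}\rangle$.

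At $m=b+st$, where $b\in\{0,\pm a\}$, $Q$ tends to $\phi(t)^2/[H(t)H(-t)]$. Dominated convergence and $\sum_b\phi(b)=(1+2\Delta)/\sqrt{2\pi}$ give $sI(q)\to\kappa$. ∎

Since $I(0)>0$, the maximizer of (11) is interior and satisfies $q/(1-q)=\alpha I(q)$. As $I$ is bounded away from zero, $q_\alpha\to1$ when $\alpha\to\infty$. Lemma 4 then gives $\sigma_\alpha\sim1/(\kappa\alpha)$, and Lemma 3 yields the following.

**Corollary.** *For the reversed wedge, as $\alpha\to\infty$,*
$$\epsilon_{\rm opt}(\alpha)-\Big[\frac12-H(t_*)\Big]\sim\frac{\phi(t_*)}{2t_*\kappa^2}\,\frac1{\alpha^2}\qquad(\text{uniform inputs},\ a<a_{\rm unif}), \tag{14}$$
$$\epsilon_{\rm opt}(\alpha)-\Big[\frac12-H(a)\Big]\sim\frac{\Delta}{\pi\kappa}\,\frac1\alpha\qquad(\text{binary inputs},\ a<a_{\rm bin}). \tag{15}$$

## VI. PARAMETER-FREE ON-LINE LEARNING

The algorithm of Theorem 5 stores all the examples, uses $a$, and is not claimed to be efficient. We now give a rule that uses each example once, stores $O(N)$ numbers and is not told $a$. Its modulation function is the Bayesian one of Kinouchi and Caticha [12], which was applied to a non-monotonic student in Ref. [13]. We use it to estimate $\mathbf B$ and then insert the large weight.

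Suppose for the moment that $a$ is known. Divide the examples into $n$ blocks of length $\lfloor\delta N\rfloor$, where $\delta=\alpha/n$. Start from $\mathbf h=0$ and $\lambda_0=0$. At the beginning of block $j=0,\dots,n-1$, set
$$q=\frac{\lambda_j}{1+\lambda_j},\qquad \mathbf u=\frac{\mathbf h}{1+\lambda_j},\qquad \lambda_{j+1}=\lambda_j+\delta I(q).$$
Keep $\mathbf u$ fixed during the block. For each example $(\mathbf x,y)$ in it, make the update
$$\mathbf h\leftarrow\mathbf h+\frac1N\big[f\,\mathbf x+I(q)\,\mathbf u\big],\qquad f=\frac{P_y'(m)}{P_y(m)},\quad m=\mathbf u\cdot\mathbf x. \tag{16}$$

At the end, apply the construction (5) to $\mathbf w=\mathbf h/|\mathbf h|$ with $\rho^2=\lambda_n/(1+\lambda_n)$. Take the sign and the single coefficient that are optimal in Eq. (8) or (9) at $\sigma=\lambda_n^{-1/2}$.

To remove the dependence on $a$, first use $n_0=\lceil N^{3/4}\rceil=o(N)$ examples to compute
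$$V=\frac{|\sum y\mathbf x|^2-\sum|\mathbf x|^2}{n_0(n_0-1)} .$$
Define $\hat a\in(0,a_{c1})$ by $V=(2/\pi)(2e^{-\hat a^2/2}-1)^2$, choosing it arbitrarily if there is no solution. Use $\hat a$ in place of $a$ throughout.

**Theorem 6.** *Let the inputs be uniform or binary, let $T=T_a$ with $0<a<a_{c1}$, and let $\mathbf B$ be any delocalized sequence. As $N\to\infty$, the error of this rule converges in probability to $F_\mu(\lambda_n^{-1/2})$, with $\lambda_n$ computed from the true $a$. As $n\to\infty$, $\lambda_n$ converges to the solution $\lambda(\alpha)$ of*
$$\frac{d\lambda}{d\alpha}=I\Big(\frac\lambda{1+\lambda}\Big),\qquad\lambda(0)=0. \tag{17}$$
*This solution satisfies $\lambda(\alpha)^{-1/2}\sim2/(\kappa\alpha)$ as $\alpha\to\infty$.*

*Proof.* We first take $a$ to be known. We show by induction that after $j$ blocks, in probability,
$$\mathbf h\cdot\mathbf B\to\lambda_j,\qquad|\mathbf h|^2\to\lambda_j(1+\lambda_j),\qquad\|\mathbf h\|_\infty\to0. \tag{18}$$
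This holds for $j=0$. Assume it for $j$, and condition on the past. Then $\mathbf u\cdot\mathbf B\to q$ and $|\mathbf u|^2\to q$. Hence $m$ and $v-m$ converge to independent Gaussian variables of variances $q$ and $1-q$. In this limit
$$\langle f\,|\,m\rangle=0,\qquad\langle f^2\rangle=I,\qquad\langle f\,(v-m)\rangle=(1-q)I, \tag{19}$$
because $f=\langle v-m\,|\,m,y\rangle/(1-q)$.

The function $f$ is continuous in $m$ and satisfies $|f|\le K(1+|m|)$ for a constant $K$. Indeed, Jensen's inequality gives $\langle z'^2\,|\,y\rangle\le4\log(\sqrt2/P_y)$, and $\log(1/P_y)=O(1+m^2)$. All moments of $f$ are therefore bounded.

*Mean of the update.* We claim that
$$\big|\langle f\mathbf x\rangle-I\,(\mathbf B-\mathbf u)\big|\to0. \tag{20}$$
Take any sequence of unit vectors $\mathbf e$. Let $\gamma=\max(\|\mathbf B\|_\infty,\|\mathbf u\|_\infty)$ and $S=\{i:|e_i|>\sqrt\gamma\}$. Then $|S|\le1/\gamma$, so $|\mathbf B_S|$ and $|\mathbf u_S|$ are at most $\sqrt\gamma\to0$.

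Deleting the coordinates in $S$ from $m$ and $v$ changes $f$ by $o(1)$ in mean square and makes it independent of $\mathbf x_S$. The part of $\mathbf e$ on $S$ thus contributes $o(1)$ to $\langle f\,\mathbf e\cdot\mathbf x\rangle$. For the remaining part, Lindeberg's theorem and the moment bounds allow us to treat $m$, $v$ and $\mathbf e\cdot\mathbf x$ as jointly Gaussian. Equation (19) gives
$$\langle f\,\mathbf e\cdot\mathbf x\rangle=I\,\mathbf e\cdot(\mathbf B-\mathbf u)+o(1).$$
As $\mathbf e$ was arbitrary, this proves (20).

*Fluctuation.* Let $\mathbf Y=f\mathbf x-\langle f\mathbf x\rangle$, and let $\boldsymbol\zeta=N^{-1}\sum\mathbf Y$, summed over the block. The moment bounds show that the covariance of $\mathbf Y$ has bounded operator norm, that $\langle Y_i^4\rangle=O(1)$, and that $\langle|\mathbf Y|^4\rangle=O(N^2)$. Since $|\mathbf x|^2/N\to1$ in mean square, $\langle|\mathbf Y|^2\rangle/N\to I$.

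Independence of the examples now gives $\langle|\boldsymbol\zeta|^2\rangle\to\delta I$. It also shows that each of
$$\operatorname{Var}|\boldsymbol\zeta|^2,\qquad\langle(\boldsymbol\zeta\cdot\mathbf B)^2\rangle,\qquad\langle(\boldsymbol\zeta\cdot\mathbf u)^2\rangle,\qquad\sum_i\langle\zeta_i^4\rangle$$
is $O(1/N)$. By Eq. (20), the block adds $\delta I\mathbf B+\boldsymbol\zeta$ to $\mathbf h$, up to a vector of vanishing norm. Hence $\mathbf h\cdot\mathbf B\to\lambda_{j+1}$ and $\|\mathbf h\|_\infty\to0$. The new squared length tends to
$$\lambda_j(1+\lambda_j)+2\delta I\lambda_j+\delta^2I^2+\delta I=\lambda_{j+1}(1+\lambda_{j+1}).$$
This proves (18). The final overlap tends to $\rho$, and $\sigma(\rho)=\lambda_n^{-1/2}$, so Eq. (5) gives the stated error.

*Unknown width.* The argument for (20), with $f=y$ and $\mathbf u=0$, gives
$$\langle V\rangle=|\langle y\mathbf x\rangle|^2\to\langle zT_a(z)\rangle^2=(2/\pi)(2\Delta-1)^2 .$$
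The variance of $V$ is $O(1/n_0+N/n_0^2)\to0$. Thus $\hat a\to a$ in probability. The function $f$ is jointly continuous in $(a,q,m)$, with a linear bound that is locally uniform in $(a,q)$. Also $I$ is continuous in $(a,q)$, and $\psi$ is continuous in $a$ in the uniform norm. Replacing $a$ by $\hat a$ therefore changes none of the limits above.

*Many blocks.* The right-hand side of (17) is continuous and positive, and it is asymptotic to $\kappa\sqrt\lambda$ by Lemma 4. Separation of variables gives a unique global solution, with $\sqrt\lambda\sim\kappa\alpha/2$. The $\lambda_j$ form its Euler approximation, which converges by uniqueness. ∎

In the successive limits $N\to\infty$, $n\to\infty$ and $\alpha\to\infty$, the on-line rule thus attains Eq. (14) with the constant multiplied by 4, and Eq. (15) with the constant multiplied by 2. Both input laws have negative excess kurtosis. By Theorem 4, the rule's error is already strictly below $E(R_*)$ at finite $\alpha$, as soon as $\lambda_n>\sigma_*^{-2}$.

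## VII. CONCLUSION

For a narrow reversed wedge and independent uniform or binary inputs, the value $E(R_*)$ that Ref. [3] set as a target can be surpassed on-line with a number of examples proportional to $N$. Below the respective critical widths, the true limits are $1/2-H(t_*)$ and $1/2-H(a)$. One large weight suffices to attain them, and no perceptron does asymptotically better. For a Gaussian random teacher vector, no algorithm approaches them faster than Eqs. (14) and (15).

The accuracy with which the teacher can be estimated is the same for all the input laws considered here. The use that a perceptron can make of this estimate is not: the residual error, the critical width and the learning exponent all depend on the law.

Two questions remain open. We have not shown that the factors 4 and 2 are necessary for one-pass rules with linear memory. Our on-line rule also inserts the large weight explicitly, and it would be interesting to know how long a rule that treats all coordinates alike, such as the AdaTron, needs to develop one, if it ever does.
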